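# Identifiable Linear Stochastic Dynamics from Finitely Many Unpaired Snapshots

Claude

*Autonomous unpublished manuscript*

## Abstract

Many systems can only be measured destructively, so a learner sees a population at a few times and never sees a trajectory. For linear stochastic differential equations (SDEs), existing identifiability theory assumes that the population law is known on a whole time interval. This work determines how many snapshots are needed. We assign to every initial law on $\mathbb R^d$ a symmetry rank $r\le d$, and show that $r+5$ snapshots carry all the information in continuous observation, while $r+1$ may not. No moment, density or stability assumption is used. When $r=0$, three snapshots at random times identify the drift and the diffusion, and three is optimal. For every finite-variance initial law, including a Gaussian one, five snapshots identify almost every SDE. If times fixed in advance must identify all SDEs at once, the worst-case count is $\Theta(\log N)$, where $N$ is the number of symmetries of the initial law. The proofs use the snapshots themselves as anchors that remove the ambiguity left by distribution matching.

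## 1 Introduction

Learning dynamics from population snapshots is a central task in single-cell biology, where sequencing destroys the measured cell [4, 5]. Samples from different times come from different individuals. A model can therefore be fitted only by matching its marginal distributions to the observed ones.

The basic theoretical issue is *identifiability*, since different dynamics can generate the same marginals [6]. For linear SDEs, whose drift matrix encodes a causal graph, Guan et al. [2] traced this failure to symmetries of the initial distribution. Their theory concerns the entire curve of marginals, whereas an experiment supplies only a few points of that curve. This leaves the following question: *How many unpaired snapshots does it take to identify a linear SDE?*

**Existing Studies.** The results of [2], and the recent analysis of linear propagators in [7], use marginals on a continuum of times. For gradient-flow SDEs, three random snapshots distinguish the truth from a *countable* list of candidates [3]. That argument does not cover a continuum of competitors, which may depend on the sampling times. Sontag's theorem [8] gives $2p+1$ experiments for analytic models with $p$ parameters. Where it applies here, it gives order $d^2$ snapshots. We know of no earlier result that gives the correct order.

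**Contributions.** Our starting point is the analysis of unpaired multimodal mixtures by Timilsina, Shrestha and Fu [1]. There, distribution matching determines a linear map up to a distribution-preserving transform, and a few anchors remove the transform. We carry this mechanism over to dynamics, where no paired samples exist.

*(i) Identifiability for Arbitrary Initial Laws.* We describe the exact set of parameters compatible with continuous observation, and show that $r+5\le d+5$ snapshots already determine it. The count is optimal up to an additive constant of three.

*(ii) Sharper Counts under Additional Structure.* We treat asymmetric initial laws, generic dynamics, and sampling times fixed in advance. All counts below include the snapshot at time zero, and the last column is a worst case within its row.

| Initial law | What is determined | Times | Sufficient | Necessary |
|---|---|---|---|---|
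| any, rank $r$ | the whole marginal curve | two random parameters | $r+5$ | $r+2$ |
| rank $0$ | any given SDE | random | $3$ | $3$ |
| finite variance | almost every SDE | fixed | $5$ ($4$ without aliasing) | $4$ |
| $N<\infty$ symmetries | all SDEs at once | fixed | $2\lfloor\log_2N\rfloor+3$ | $\log_2N+1$ |

**Notation.** Appendix A collects notation and the standard facts that we use.

## 2 Background

**Generative Model of Interest.** Consider

$$dx_t=(Ax_t+b)\,dt+H^{1/2}dw_t,\qquad x_0\sim\mu, \tag{1}$$

where $w$ is a standard Brownian motion in $\mathbb R^d$, independent of $x_0$. The parameter $\theta=(A,b,H)$ lies in $\mathfrak g=\mathbb R^{d\times d}\times\mathbb R^d\times\mathrm{Sym}_d$. It is *admissible* if $H\succeq0$. The *snapshot* at time $t$ is the law of $x_t$. We have

$$x_t=M_tx_0+v_t+n_t,\qquad n_t\sim\mathcal N(0,S_t), \tag{2}$$

where $n_t$ is independent of $x_0$ and

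$$M_t=e^{tA},\qquad v_t=\int_0^te^{uA}b\,du,\qquad S_t=\int_0^te^{uA}He^{uA^\top}du.$$

Thus each snapshot mixes a shared component $x_0$ with a private component $n_t$.

**Paired Observations: Identifiability and Aliasing.** If pairs $(x_0,x_\delta)$ are observed and $\mu$ is not supported on a hyperplane, the conditional law reveals $(M_\delta,v_\delta,S_\delta)$. The remaining ambiguity is *aliasing*: a matrix can have several real logarithms [9].

**Unpaired Observations: Existing Result and Theoretical Gap.** In the static model of [1], two linear maps that match distributions differ by a transform preserving the law of the shared component. That transform is then removed through cumulants, through a rectangular support, or by as many paired samples as there are shared dimensions.

Three obstacles arise in (2). The private noise can occupy every direction, so it cannot be projected out. There are no paired samples. Finally, a competitor may use a different transform and a different matrix logarithm at each observation time.

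## 3 Proposed Approach

**Problem Formulation.** Given times $\mathcal T\ni0$, we study the criterion

$$\text{find an admissible }\tilde\theta\quad\text{such that}\quad \tilde x_t\overset{d}{=}x_t\ \text{ for all }t\in\mathcal T, \tag{3}$$

where $\tilde x$ solves (1) with parameter $\tilde\theta$. A solution of (3) is said to *match* $\theta$ on $\mathcal T$.

**Distribution-Preserving Transforms.** We absorb the private noise into the transform. Let $\mathcal G$ be the group of triples $(M,v,S)\in GL_d(\mathbb R)\times\mathbb R^d\times\mathrm{Sym}_d$, with product

$$(M,v,S)(M',v',S')=(MM',\ v+Mv',\ S+MS'M^\top).$$

An element $h=(M,v,S)$ acts on continuous functions $\varphi:\mathbb R^d\to\mathbb C$ by

$$(h\varphi)(\xi)=\varphi(M^\top\xi)\exp\!\big(iv^\top\xi-\tfrac12\xi^\top S\xi\big).$$

The matrix $S$ may be indefinite. The Lie algebra of $\mathcal G$ is $\mathfrak g$, and $g_t:=\exp(t\theta)=(M_t,v_t,S_t)$. If $\varphi_0$ is the characteristic function of $\mu$, then $\varphi_t:=g_t\varphi_0$ is that of $x_t$. We use the same formula to define $\varphi_t$ for $t<0$. Put

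$$K_t=\{h:h\varphi_t=\varphi_t\}=g_tK_0g_t^{-1},\qquad K_*=\bigcap_{t\in\mathbb R}K_t.$$

These are closed subgroups. Their Lie algebras are written $\mathfrak k_t$ and $\mathfrak k_*$. The group $K_0$ consists of the affine symmetries of $\mu$ up to Gaussian convolution.

**Definition 1 (Symmetry Rank).** For a subspace $\mathfrak a\subset\mathfrak g$, let

$$\operatorname{rk}\mathfrak a=\max_{\xi\in\mathbb R^d}\ \dim\{B^\top\xi:(B,c,C)\in\mathfrak a\}.$$

The symmetry rank of $\mu$ is $r(\mu)=\operatorname{rk}\mathfrak k_0\le d$.

Gaussian laws have rank $d$. The rank is zero exactly when $K_0$ is discrete (Appendix B.2).

**Identifiability from Finitely Many Snapshots.** Let $\tilde g_t=\exp(t\tilde\theta)$, and define the residual transform

$$z_t=g_t^{-1}\tilde g_t.$$

Suppose that $\tilde\theta$ matches $\theta$ at times $u$ and $u+\delta$. Then $\tilde g_\delta\varphi_u=\varphi_{u+\delta}=g_\delta\varphi_u$, and so

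$$z_\delta\in K_u. \tag{4}$$

Each pair of snapshots at lag $\delta$ is therefore an anchor for the *same* transform $z_\delta$.

The dimension of $K_0$ can be as large as $d^2$, so counting dimensions would call for order $d^2$ anchors. Our main lemma shows that an anchor which lowers the dimension also lowers the rank. This gives the following result.

**Theorem 1.** *(a) Let $\mu$ be any probability law on $\mathbb R^d$, let $r=r(\mu)$, and let $\theta$ be admissible. For all $\delta>0$ outside a countable set and, given $\delta$, all $s>0$ outside a countable set, the following are equivalent for every admissible $\tilde\theta$:*

1. *$\tilde\theta$ matches $\theta$ at the $r+5$ times $\{0,\delta,\dots,(r+1)\delta\}\cup\{s,\ s+\delta,\ 2s\}$;*
2. *$\tilde\theta$ matches $\theta$ at all times $t\ge0$;*
3. *$\tilde\theta-\theta\in\mathfrak k_*$.*

*(b) For every $1\le r\le d$ there are a law $\mu$ of rank $r$ and an admissible $\theta$ with the following property. For any $r+1$ observation times, some admissible $\tilde\theta$ matches $\theta$ at those times but not at all times.*

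The exceptional times depend on $(\mu,\theta)$ but not on the competitor. Hence drawing $\delta$ and $s$ from a joint density succeeds with probability one, and $r$ may be replaced by $d$ when it is unknown. The proof is in Appendix B.

## 4 Sharper Counts under Additional Structure

Theorem 1 covers the least favorable combinations of initial law and dynamics. We next consider three more specific settings.

**Asymmetric Initial Laws.**

**Theorem 2.** *(a) Suppose that $r(\mu)=0$. For every admissible $\theta$ and almost every $(t_1,t_2)\in(0,\infty)^2$, the only solution of (3) on $\{0,t_1,t_2\}$ is $\theta$.*

*(b) Suppose that $\mu$ has finite second moments and $r(\mu)>0$. Then two distinct admissible parameters match at all times.*

*(c) If $d\ge2$, then for every $\mu$ no two snapshots identify $\theta=(0,0,I)$.*

Among finite-variance initial laws, three random snapshots therefore suffice exactly when continuous observation identifies every SDE. The proof is in Appendix C, which also covers the model $b=0$ of [2].

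**Generic Dynamics.** Theorem 2(b) gives a worst-case obstruction, and Gaussian initial laws are subject to it. However, a typical SDE breaks the initial symmetry by itself.

Let $m_t$ and $\Sigma_t$ be the mean and covariance of $x_t$, and define

$$u_j=m_{j\delta}-m_{(j-1)\delta},\qquad D_j=\Sigma_{j\delta}-\Sigma_{(j-1)\delta},\qquad R_j=D_{j+1}D_j^{-1},$$

$$U_j=[\,u_j,\ R_ju_j,\ \dots,\ R_j^{d-1}u_j\,].$$

Call $\theta$ *alias-free* if every eigenvalue $\lambda$ of $A$ satisfies $|\operatorname{Im}\lambda|<\pi/\delta$.

**Theorem 3.** *Let $\mu$ have finite second moments, and fix $\delta,s>0$ with $s/\delta$ irrational. For almost every admissible $\theta$, the matrices $D_1$ and $U_1$ are invertible. Whenever they are, (a) and (b) hold.*

*(a) The means and covariances at $\{0,\delta,2\delta,3\delta,s\}$ determine $\theta$ among all admissible parameters.*

*(b) We have $e^{\delta A}=U_2U_1^{-1}$. If $\theta$ is alias-free, the first four of these times determine it among alias-free parameters.*

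*(c) If $\mu$ is Gaussian and $d\ge4$, then for any three observation times, almost every admissible $\theta$ is not even locally identifiable.*

**Corollary 1.** *Suppose that $\theta$ is alias-free, $D_1$ and $U_1$ are invertible, and $\mu$ has finite fourth moments. With $n$ independent samples from each of the four snapshots, a closed-form estimator of $\theta$ has error $O_P(n^{-1/2})$.*

Both proofs are in Appendix D.

**Times Fixed in Advance.** Theorem 2(a) excludes a null set of times that depends on $\theta$. One may instead ask for a single design that identifies every $\theta$. Discrete symmetries then have a cost.

**Theorem 4.** *(a) Suppose that $|K_0|=N<\infty$, and let $L=\lfloor\log_2N\rfloor$. For any $\delta,\delta'>0$ with irrational ratio, the $2L+3$ times $\{j\delta,\ j\delta':0\le j\le L+1\}$ identify every admissible $\theta$.*

*(b) For every $k\ge2$ there is a compactly supported density on $\mathbb R^{k^2-k+2}$ with $|K_0|=2^k$ for which no $k$ observation times identify every admissible $\theta$.*

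In particular, three fixed times suffice when $K_0$ is trivial. No bounded number of fixed times suffices for all laws of rank zero. The proof is in Appendix E.

## 5 Related Works

*Identifiability of Population Dynamics.* Recovery of gradient dynamics from marginals is studied in [3, 4, 10], and more general vector fields are considered in [11]. The closest work is [2], which identified rotational symmetry as the obstruction for linear SDEs. Our proofs do not use its theorem. Moment matching has previously been used to fit linear systems to snapshots [12].

*Distribution Matching and Symmetry Removal.* The role of linear symmetries in unpaired alignment is analyzed in [1, 13]. From [1] we take the reduction to a residual transform and its removal by anchors. We also use its rectangular-support argument to build our lower-bound examples.

*Sampling and Group Actions.* Nonuniform sampling is a classical remedy for aliasing [14]. Our descending chains follow the pattern of observability indices [15] and stabilizer chains [16]. Stabilization of orbit dimensions under product actions is studied in [17]. The matrices $R_j$ adapt the matrix-pencil technique of source separation [18].

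## 6 Worked Examples

These examples are exact calculations. We report no experiments.

**Example (i): A Hidden Symmetry.** Let $x_0=y+n$, where $y$ is uniform on the unit disc and $n\sim\mathcal N(0,C)$ is independent, with $C=\operatorname{diag}(1,2)$.

An exact affine symmetry must preserve both $C$ and the disc, by the growth argument in Appendix B.4. So the only exact symmetries are the four sign changes. Yet $(O,0,C-OCO^\top)\in K_0$ for every rotation $O$. Hence $r(\mu)>0$, and Theorem 2(b) applies. When the diffusion is unknown, symmetries must be counted up to Gaussian convolution.

**Example (ii): A Gaussian Initial Law.** Take $\mu=\mathcal N((0,1)^\top,I)$, $A=\begin{pmatrix}0&1\\0&0\end{pmatrix}$, $b=0$, $H=\operatorname{diag}(0,6)$ and $\delta=1$. Then $u_1=u_2=(1,0)^\top$, and

$$D_1=\begin{pmatrix}3&4\\4&6\end{pmatrix},\qquad D_2=\begin{pmatrix}17&10\\10&6\end{pmatrix},\qquad D_3=\begin{pmatrix}43&16\\16&6\end{pmatrix}.$$

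Although $\mu$ has the largest possible rank, Theorem 3 recovers

$$U_2U_1^{-1}=\begin{pmatrix}1&49\\0&18\end{pmatrix}\begin{pmatrix}1&31\\0&18\end{pmatrix}^{-1}=\begin{pmatrix}1&1\\0&1\end{pmatrix}=e^A.$$

## 7 Conclusion

Continuous observation of a linear SDE can always be replaced by at most $d+5$ unpaired snapshots. The count drops to three for asymmetric initial laws and to five for generic dynamics.

**Limitations.** The bounds leave a gap of three snapshots in Theorem 1, one snapshot in Theorem 3 when aliasing is allowed, and a factor of about two in Theorem 4. Apart from Corollary 1, the results concern population laws and give no control of conditioning. We assume a fully observed state and time-independent coefficients.

## Appendix A. Notation and Standard Facts

The identity of $\mathcal G$ is $e$. The group acts faithfully and affinely on pairs by

$$(M,v,S)\cdot(m,\Sigma)=(Mm+v,\ M\Sigma M^\top+S), \tag{5}$$

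so it is a matrix group. For $\eta=(B,c,C)\in\mathfrak g$, put $q_\eta(\xi)=ic^\top\xi-\frac12\xi^\top C\xi$. Then

$$(\exp(u\eta)\varphi)(\xi)=\varphi(e^{uB^\top}\xi)\exp\!\Big(\int_0^uq_\eta(e^{wB^\top}\xi)\,dw\Big). \tag{6}$$

**(F1)** [19, Ch. II] A closed subgroup $K\subset\mathcal G$ is a Lie group with countably many components. Its Lie algebra is $\{\eta:\exp(u\eta)\in K\text{ for all }u\}$. If $\zeta(u)$ is a smooth curve in this algebra, solutions of $\dot h=h\zeta$ or $\dot h=\zeta h$ that start in $K$ stay in $K$. The projection $\mathcal G\to\mathcal G/K$ is an analytic map of real-analytic manifolds.

**(F2)** If $c:\mathbb R\to\mathcal G$ is real-analytic and $K$ is a closed subgroup, then $\{t:c(t)\in K\}$ is countable or equals $\mathbb R$. This is the identity theorem for the curve $c(t)K$. Taking $c(t)=g_t^{-1}hg_t$ shows that $\{t:h\in K_t\}$ is countable for every $h\notin K_*$.

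**(F3)** [20, Ch. 1] If $\lambda\mapsto e^{\delta\lambda}$ is injective on the spectrum of a matrix $T$, then $T$ is a polynomial in $e^{\delta T}$. For fixed $T$, this holds for all but countably many $\delta$.

## Appendix B. Proof of Theorem 1

We first characterize continuous matching and prove the rank lemma. We then establish parts (a) and (b).

### B.1 Matching at All Times

**Lemma 1.** *The set $\Lambda=\{t:z_t\in K_*\}$ is a closed subgroup of $\mathbb R$. The following are equivalent: $\Lambda=\mathbb R$; the parameters match at all $t\ge0$; $\tilde\theta-\theta\in\mathfrak k_*$.*

*Proof.* The group $K_*$ is closed and is normalized by every $g_t$. The identities

$$z_{t+u}=(g_u^{-1}z_tg_u)\,z_u,\qquad z_{-t}=g_tz_t^{-1}g_t^{-1} \tag{7}$$

give the first claim.

If $\Lambda=\mathbb R$, then $\tilde g_t\varphi_0=g_tz_t\varphi_0=\varphi_t$, so the parameters match at all times.

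If they match at all times, (4) gives $z_t\in K_u$ for all $t,u\ge0$. By (F2), $z_t\in K_*$. Differentiating at $t=0$ gives $\tilde\theta-\theta\in\mathfrak k_*$.

Finally, $\dot z_t=\big[\operatorname{Ad}(g_t^{-1})(\tilde\theta-\theta)\big]z_t$. If $\tilde\theta-\theta\in\mathfrak k_*$, the bracketed term stays in $\mathfrak k_*$. Then (F1) gives $\Lambda=\mathbb R$. ∎

In particular, $\Lambda=\mathbb R$ as soon as $\Lambda$ contains two nonzero times with irrational ratio.

### B.2 The Rank Lemma

**Lemma 2.** *Let $\mathcal F\subset\mathcal F'$ be nonempty families of continuous functions equal to $1$ at the origin. Let $\mathfrak b\supset\mathfrak a$ be the Lie algebras of their respective common stabilizers. If $\operatorname{rk}\mathfrak a=\operatorname{rk}\mathfrak b$, then $\mathfrak a=\mathfrak b$.*

*Proof.* Let $\rho$ be the common rank. Choose $\eta_j=(B_j,c_j,C_j)\in\mathfrak a$, for $j=1,\dots,\rho$, such that some $\rho\times\rho$ minor $p(\xi)$ of $[B_1^\top\xi,\dots,B_\rho^\top\xi]$ is a nonzero polynomial. If $\rho=0$, put $p=1$. The set $\Omega=\{p\ne0\}$ is open and dense.

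Fix $\eta=(B,c,C)\in\mathfrak b$. We show that $\eta\in\mathfrak a$.

*Step 1: $\eta$ is a pointwise combination of the $\eta_j$.* Since $\operatorname{rk}\mathfrak b=\rho$, Cramer's rule gives functions $f_j$, each a polynomial divided by $p$, such that

$$B^\top\xi=\sum_jf_j(\xi)B_j^\top\xi\qquad(\xi\in\Omega). \tag{8}$$

Take $\varphi\in\mathcal F$, and take $\xi\in\Omega$ in a ball around the origin on which $\varphi$ does not vanish. The element $\eta'=\eta-\sum_jf_j(\xi)\eta_j$ belongs to $\mathfrak b$, and its matrix part $B'$ satisfies $B'^\top\xi=0$.

By (6), $\varphi(\xi)e^{uq_{\eta'}(\xi)}=\varphi(\xi)$ for every real $u$. Hence $q_{\eta'}(\xi)=0$, that is,

$$q_\eta(\xi)=\sum_jf_j(\xi)q_{\eta_j}(\xi). \tag{9}$$

This is an identity of rational functions on a nonempty open set. It therefore holds throughout $\Omega$.

*Step 2: the flow of $\eta$ preserves every $\varphi\in\mathcal F'$.* Fix $\xi\in\Omega$, and set

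$$\xi(u)=e^{uB^\top}\xi,\qquad \psi(u)=\varphi(\xi(u))\exp\Big(\int_0^uq_\eta(\xi(w))\,dw\Big).$$

The analytic function $p(\xi(u))$ is nonzero at $u=0$, so its zeros are isolated. Since $\psi$ is continuous, it is constant on $\mathbb R$ if it is constant on every open interval $I$ on which $\xi(u)\in\Omega$.

Fix such an interval and a point $u_0\in I$, and write $\xi_0=\xi(u_0)$. Define

$$\zeta(u)=\sum_jf_j(\xi(u))\,\eta_j=:(B_\zeta,c_\zeta,C_\zeta)\in\mathfrak a.$$

Solve $\dot h=h\zeta$ on $I$ with $h(u_0)=e$. By (F1), $h(u)\varphi=\varphi$. In coordinates $h=(M,v,S)$, the equation reads

$$\dot M=MB_\zeta,\qquad\dot v=Mc_\zeta,\qquad\dot S=MC_\zeta M^\top.$$

By (8), both $M(u)^\top\xi_0$ and $\xi(u)$ solve $\dot y=B_\zeta^\top y$ with the same value at $u_0$. So they coincide. By (9),

$$\frac d{du}\Big(iv^\top\xi_0-\tfrac12\xi_0^\top S\xi_0\Big)=q_{\zeta(u)}(\xi(u))=q_\eta(\xi(u)).$$

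Consequently,

$$\varphi(\xi_0)=(h(u)\varphi)(\xi_0)=\varphi(\xi(u))\exp\Big(\int_{u_0}^uq_\eta(\xi(w))\,dw\Big),$$

which gives $\psi(u)=\psi(u_0)$.

Thus $\exp(u\eta)\varphi=\varphi$ on $\Omega$, and by continuity everywhere. Hence $\eta\in\mathfrak a$. ∎

When $\rho=0$, Step 1 gives $B=0$ and $q_\eta=0$. So $r(\mu)=0$ if and only if $\mathfrak k_0=0$, that is, if and only if $K_0$ is discrete.

### B.3 Sufficiency of $r+5$ Snapshots

By Lemma 1, statements 2 and 3 are equivalent, and they imply statement 1. It remains to derive them from statement 1.

*Choice of $\delta$.* Take $\delta$ satisfying (F3) for $T=\operatorname{ad}\theta$. Let $G_k=\bigcap_{j=0}^kK_{j\delta}$, with Lie algebra $\mathfrak c_k$.

The ranks of $\mathfrak c_0\supset\mathfrak c_1\supset\cdots$ are nonincreasing nonnegative integers, starting at $r$. Hence $\operatorname{rk}\mathfrak c_k=\operatorname{rk}\mathfrak c_{k+1}$ for some $k\le r$. Lemma 2 gives

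$$\mathfrak c_k=\mathfrak c_{k+1}=\mathfrak c_k\cap\operatorname{Ad}(g_\delta)\mathfrak c_k.$$

Comparing dimensions shows that $\mathfrak c_k$ is invariant under $\operatorname{Ad}(g_\delta)=e^{\delta\operatorname{ad}\theta}$. By (F3), it is invariant under $\operatorname{ad}\theta$, and thus under every $\operatorname{Ad}(g_t)$. Therefore $\mathfrak c_k\subset\mathfrak k_t$ for all $t$. Since $\mathfrak k_*\subset\mathfrak c_r\subset\mathfrak c_k$, we obtain $\mathfrak c_r=\mathfrak k_*$.

*Choice of $s$.* The groups $K_*\subset G_r$ have the same Lie algebra, so $G_r/K_*$ is countable. For $h\in G_r\setminus K_*$, the set $\{t:h\in K_t\}$ is countable by (F2), and it depends only on the coset $hK_*$. Choose $s$ outside all these sets and outside $\delta\mathbb Q$. Then

$$G_r\cap K_s=K_*. \tag{10}$$

Neither choice depends on $\tilde\theta$.

*Removing the residual transforms.* Assume statement 1. Apply (4) with lag $\delta$ at $u=0,\delta,\dots,r\delta$ and at $u=s$. By (10), $z_\delta\in K_*$. Lemma 1 then gives $z_{j\delta}\in K_*$ for every integer $j$.

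For $0\le j\le r$,

$$\tilde g_s\varphi_{j\delta}=\tilde g_s\tilde g_{j\delta}\varphi_0=\tilde g_{j\delta}\varphi_s=g_{j\delta}z_{j\delta}\varphi_s=g_{j\delta}\varphi_s=g_s\varphi_{j\delta}. \tag{11}$$

Thus $z_s\in G_r$. The snapshots at $s$ and $2s$ give $z_s\in K_s$ by (4). Using (10) again, $z_s\in K_*$.

Now $\Lambda$ contains $\delta$ and $s$, so $\Lambda=\mathbb R$. This proves part (a). ∎

### B.4 Necessity of $r+2$ Snapshots

*Growth argument.* Suppose that bounded random vectors $y,y'$ have characteristic functions satisfying

$$\varphi_y(\xi)=\varphi_{y'}(\xi)\exp\!\big(ic^\top\xi-\tfrac12\xi^\top C\xi\big).$$

Both sides are entire. Substitute $\xi=-i\lambda w$, with $\lambda$ and $w$ real. The two log moment generating functions are $O(|\lambda|)$, so $w^\top Cw=0$ for every $w$. Hence $C=0$ and $y\overset d=y'+c$.

*A family of initial laws.* Let $\nu_{k,n}$ be the product law on $[-1,1]^n$ whose $j$th coordinate has density proportional to

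$$(1-x)^j(1+x)^j\quad(j\le k),\qquad (1-x)^j\quad(j>k).$$

By the growth argument, every element of its stabilizer has $S=0$ and is an exact affine symmetry. As in [1, Theorem 1(b)], such a symmetry preserves the cube, so it is a signed permutation. No two marginals agree up to reflection, and only the first $k$ are symmetric. The stabilizer is therefore the group of $2^k$ sign changes of the first $k$ coordinates.

*The rank.* Let $\mu=\mathcal N(\mathbf 1,I_r)\otimes\nu$, where $\nu=\nu_{0,d-r}$. Split $\xi=(\xi_1,\xi_2)$ accordingly.

For $(M,v,S)\in K_0$, write the second block of $M^\top\xi$ as $N_1\xi_1+N_2\xi_2$. The growth argument gives

$$\varphi_\nu(N_1\xi_1+N_2\xi_2)=\varphi_\nu(\xi_2)e^{ic^\top\xi}$$

for some real $c$. Setting $\xi_2=0$ forces $N_1=0$, because $\nu$ has a density. Setting $\xi_1=0$ forces $N_2=I$, because $\nu$ has no nontrivial affine symmetry.

Conversely, every invertible $M$ with $N_1=0$ and $N_2=I$ occurs in $K_0$, since $(v,S)$ can compensate for the change in the Gaussian factor. Thus $r(\mu)=r$.

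*The dynamics.* Keep the second block constant in time. On the first block, take $A=-\operatorname{diag}(1,\dots,r)$, $b=0$ and $H=-2A$. Its snapshots are $\mathcal N(m_t,I)$, with $m_t=(e^{-t},\dots,e^{-rt})$.

Fix $0=t_0<\dots<t_r$. For $a\in\mathbb R^r$ near $(1,\dots,r)$, let $m^a_t=(e^{-a_1t},\dots,e^{-a_rt})$. A nontrivial combination of $r+1$ distinct real exponentials has at most $r$ real zeros. Hence the points $m^a_{t_0},\dots,m^a_{t_r}$ are affinely independent.

There is therefore a unique affine map $x\mapsto Px+c$ sending $m^a_{t_j}$ to $m_{t_j}$ for all $j$. It tends to the identity as $a\to(1,\dots,r)$. Define

$$\tilde A=-P\operatorname{diag}(a)P^{-1},\qquad\tilde b=-\tilde Ac,\qquad\tilde H=-(\tilde A+\tilde A^\top).$$

For $a$ sufficiently close to $(1,\dots,r)$, we have $\tilde H\succ0$. The resulting snapshots are $\mathcal N(Pm^a_t+c,\,I)$, and they match at every $t_j$. If also $a\neq(1,\dots,r)$, linear independence of exponentials shows that the two mean curves differ. This proves part (b). ∎

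## Appendix C. Proof of Theorem 2

**(a)** The group $K_0$ is discrete, hence countable. For $h_1,h_2\in K_0$, consider the closed set

$$E(h_1,h_2)=\{(t_1,t_2):g_{t_1}h_1\text{ commutes with }g_{t_2}h_2\}.$$

Suppose that $h_1\notin K_*$, and fix $t_1$. By (F2), applied to the commutator and the trivial subgroup, the set of $t_2$ with $(t_1,t_2)\in E(h_1,h_2)$ is countable or equals $\mathbb R$.

Suppose that it equals $\mathbb R$. Taking $t_2=0$ shows that $h_2$ commutes with $g_{t_1}h_1$. Then every $g_t$ commutes with $g_{t_1}h_1$, and hence with $h_1$. This gives $h_1\in K_*$, a contradiction.

By Fubini's theorem, $E(h_1,h_2)$ is null. The same holds, by symmetry, if $h_2\notin K_*$.

Exclude these countably many null sets, together with all pairs of rational ratio. If $\tilde\theta$ matches at $0,t_1,t_2$, then $z_{t_1},z_{t_2}\in K_0$. The elements $g_{t_i}z_{t_i}=\tilde g_{t_i}$ commute, so $z_{t_1},z_{t_2}\in K_*$. Lemma 1 gives $\tilde\theta-\theta\in\mathfrak k_*\subset\mathfrak k_0=0$.

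**(b)** Let $\mu$ have mean $m$ and covariance $\Sigma$. Comparing derivatives of $h\varphi_0$ and $\varphi_0$ at the origin shows that every $h\in K_0$ fixes $(m,\Sigma)$ under (5). Thus $K_0$ is contained in

$$\{(M,\ m-Mm,\ \Sigma-M\Sigma M^\top):M\in GL_d(\mathbb R)\}\cong GL_d(\mathbb R).$$

For $\theta=(-I,m,2\Sigma)$, the element $g_t$ belongs to this group and corresponds to $M=e^{-t}I$. It is central there, so $\mathfrak k_*=\mathfrak k_0$.

If $\Sigma\succ0$, take any nonzero $\eta\in\mathfrak k_0$. Otherwise take $w\ne0$ with $\Sigma w=0$, and let $\eta=(-ww^\top,ww^\top m,0)$. This $\eta$ lies in $\mathfrak k_0$, because its flow fixes the support of $\mu$ pointwise.

In both cases, $\theta+\varepsilon\eta$ is admissible for small $\varepsilon>0$. It matches $\theta$ at all times by Lemma 1.

**(c)** Let $J$ generate unit-speed rotation in the first two coordinates. For any $t>0$, both $(0,0,I)$ and $((2\pi/t)J,0,I)$ have time-$t$ map $(I,0,tI)$. ∎

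**Remark (the model $b=0$).** Replace $\mathcal G$ by its subgroup $\{v=0\}$, and compute the rank in that subgroup. The proofs of Theorems 1(a), 2 and 4(a) carry over. In the proof of Theorem 2(b), replace $(m,\Sigma)$ by $(0,\mathbb E[x_0x_0^\top])$.

## Appendix D. Proofs of Theorem 3 and Corollary 1

**Genericity.** Let $\hat R=D_2\operatorname{adj}(D_1)$. The function

$$\theta\mapsto\det D_1\cdot\det[\,u_1,\hat Ru_1,\dots,\hat R^{d-1}u_1\,]$$

is real-analytic on $\mathfrak g$. It is nonzero exactly when $D_1$ and $U_1$ are invertible. Its zero set is null provided that it is not identically zero.

Take $A$ diagonal with distinct entries, $b=\mathbf 1-Am_0$, and $H=I-A\Sigma_0-\Sigma_0A^\top$. Then

$$u_1=\int_0^\delta e^{tA}\mathbf 1\,dt,\qquad D_1=\int_0^\delta e^{2tA}dt,\qquad R_1=e^{2\delta A}.$$

The entries of $u_1$ are positive, and $D_1$ is invertible. The Vandermonde determinant shows that $U_1$ is invertible.

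**(a)** Write $\pi_t=(m_t,\Sigma_t)=g_t\cdot\pi_0$, using the action (5).

Suppose that $h=(M,v,S)$ fixes $\pi_0,\pi_\delta,\pi_{2\delta}$. Taking differences gives $Mu_1=u_1$ and $MD_jM^\top=D_j$ for $j=1,2$. Hence $MR_1M^{-1}=R_1$, and so $MU_1=U_1$. It follows that $M=I$, and then $v=0$ and $S=0$. The common stabilizer of the three pairs is therefore trivial.

Now let $\tilde\theta$ reproduce the five moment pairs. The argument for (4) shows that $z_\delta$ fixes $\pi_0,\pi_\delta,\pi_{2\delta}$, so $z_\delta=e$. Calculation (11), with $\pi$ in place of $\varphi$, then shows that $z_s$ fixes the same pairs. So $z_s=e$.

Thus $\tilde g_t=g_t$ on the dense set $\delta\mathbb Z+s\mathbb Z$, and $\tilde\theta=\theta$.

**(b)** With $M=e^{\delta A}$, we have $u_2=Mu_1$ and $D_{j+1}=MD_jM^\top$. Hence $R_2=MR_1M^{-1}$ and $U_2=MU_1$. We then recover

$$v_\delta=m_\delta-Mm_0,\qquad S_\delta=\Sigma_\delta-M\Sigma_0M^\top.$$

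For an alias-free parameter, $A=\delta^{-1}\log M$, with the principal logarithm.

The linear maps $b\mapsto v_\delta$ and $H\mapsto S_\delta$ have eigenvalues $\int_0^\delta e^{t\lambda}dt$. Here $\lambda$ is an eigenvalue of $A$ for the first map, and a sum of two such eigenvalues for the second. These integrals are nonzero because $|\operatorname{Im}\lambda|<2\pi/\delta$. Hence $b$ and $H$ are determined.

**(c)** For Gaussian $\mu$, the two snapshots after time zero are described by $d(d+3)$ numbers. These depend analytically on the $3d(d+1)/2$ coordinates of $\theta$.

Outside a null set, $H\succ0$ and the differential of this map has its maximal, locally constant rank. By the constant rank theorem, the fiber through $\theta$ has dimension at least

$$\tfrac32d(d+1)-d(d+3)=\tfrac12d(d-3)>0.\qquad∎$$

**Proof of Corollary 1.** Substitute sample means and covariances into the formulas in (b). These formulas are differentiable near the true moments. The sample moments have error $O_P(n^{-1/2})$, since all four snapshots have finite fourth moments. The claim follows. ∎

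## Appendix E. Proof of Theorem 4

**(a)** Let $G_k=\bigcap_{j=0}^kK_{j\delta}$. Each strict inclusion in $G_0\supset G_1\supset\cdots$ divides the order by at least two. Hence $G_k=G_{k+1}$ for some $k\le L$.

Since $G_{k+1}=G_k\cap g_\delta G_kg_\delta^{-1}$ and the groups are finite, $g_\delta$ normalizes $G_k$. For a matching parameter $\tilde\theta$, relation (4) gives $z_\delta\in G_k$. By (7), $z_{j\delta}\in G_k$ for every $j\ge0$.

Two of these elements coincide. The equality $z_{j\delta}=z_{j'\delta}$ rearranges to $\tilde g_{(j-j')\delta}=g_{(j-j')\delta}$. Thus $\tilde g_{n\delta}=g_{n\delta}$ for some integer $n\ge1$. Likewise, $\tilde g_{n'\delta'}=g_{n'\delta'}$ for some $n'\ge1$.

The two one-parameter groups agree on a dense subgroup of $\mathbb R$, so $\tilde\theta=\theta$.

**(b)** Let $p=k(k-1)/2$ and $d=2(p+1)$. Take $\mu=\nu_{k,d}$ from Appendix B.4, so that $|K_0|=2^k$. Fix any times $0=t_1<\dots<t_k$, and list their positive pairwise differences as $\tau_1,\dots,\tau_p$.

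The function

$$\tau\mapsto\prod_{i=1}^p\cos\frac{\pi\tau}{2\tau_i}$$

is a convex combination of functions $\cos(\omega\tau)$, and it vanishes at every $\tau_i$. By Carathéodory's theorem in $\mathbb R^p$, there are frequencies $\omega_1,\dots,\omega_{p+1}$ and weights $\alpha_l\ge0$ summing to one such that

$$\sum_l\alpha_l\cos(\omega_l\tau_i)=0\qquad(i=1,\dots,p).$$

Let $A_0$ be block diagonal with blocks $\begin{pmatrix}0&-\omega_l\\\omega_l&0\end{pmatrix}$, and let $a$ have blocks $(\sqrt{\alpha_l},0)^\top$. Then $a^\top e^{\tau A_0}a=\sum_l\alpha_l\cos(\omega_l\tau)$. Hence the $k$ vectors $e^{-t_jA_0}a$ are orthonormal.

After an orthogonal change of basis, we obtain a skew-symmetric matrix $A$ with

$$e^{-t_jA}\mathbf e_1=\mathbf e_j\qquad(j=1,\dots,k),$$

where $\mathbf e_j$ is the $j$th coordinate vector. Let $F_j$ flip the sign of coordinate $j$. Then $e^{-t_jA}F_1e^{t_jA}=F_j$.

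Consider

$$\theta=(A,0,I),\qquad\tilde\theta=(F_1AF_1,0,I).$$

These parameters differ, since otherwise $F_2=F_1$. Both accumulate noise $\mathcal N(0,tI)$ by time $t$. At time $t_j$, the propagator of $\tilde\theta$ is

$$F_1e^{t_jA}F_1=e^{t_jA}F_jF_1.$$

Since $F_jF_1x_0\overset d=x_0$, all $k$ snapshots agree. ∎
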